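# Minimax Rates for Federated Learning with Connectivity Failures: Near-Optimal Collaborative Relaying with a Blind Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative relaying, clients with intermittent uplinks forward one another's updates to a parameter server (PS) that observes only a sum. Yemini et al. bounded the error of such a scheme for smooth, strongly convex losses and homogeneous data. Their leading term is proportional to a variance $S$ of the relaying weights. Under the same assumptions, we determine the optimal number of rounds for collaborative relaying on every network, up to logarithmic factors. It is governed by the median number of clients that the PS can hear in a window of a given length. A blind, linear scheme attains it, with weights given by a maximum flow. The lower bound covers randomized relaying algorithms with unlimited messages, client identities and advance knowledge of all link states. On every network covered by the earlier theorem, our scheme removes $S$ from the leading term and attains the exact asymptotic minimax constant. We also characterize, up to a squared logarithm, the optimum when client cooperation is unrestricted.

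## I. Introduction

In federated learning (FL), $n$ clients train a shared model with the help of a PS. At the wireless edge, a client may keep computing while its uplink is blocked. Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1] proposed collaborative relaying (ColRel) for this situation. Each client uploads a weighted sum of its own update and those it has overheard. The PS only adds what arrives, so the scheme suits over-the-air computation.

Their main theorem concerns an $L$-smooth, $\mu$-strongly convex objective, with $\kappa=L/\mu$. Each client computes $T$ stochastic gradients of this objective per round, with variance at most $\sigma^2$. After a burn-in of order at least $\kappa+\kappa^2S/n^2$ rounds, the bound on the mean squared distance to the optimum at round $r$ has leading terms of order
$$
\frac{\sigma^2S}{\mu^2n^2r}+\frac{\kappa^2\sigma^2(T-1)^2}{nTr}. \tag{1}
$$
(The proof in [1] produces a further term, of order $\sigma^2/(\mu^2nr)$, which the printed statement omits.) Neither term in (1) improves with $T$. The theorem also requires every client to be within two hops of the PS, and one badly connected client can make $S$ arbitrarily large.

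We ask how many rounds a given network really needs to reach mean squared error $\varepsilon$. Let
$$
\Gamma\triangleq\frac{\sigma^2}{\mu^2T\varepsilon},
$$
and let $N(h)$ be the median number of clients that the PS hears in $h$ rounds, directly or through one relay. Let $h_0$ be the least $h$ with $N(h)\ge1$. Up to logarithmic factors, the answer for relaying algorithms is
$$
\min\Big\{\Gamma+h_0+\frac{\sqrt\kappa}{T},\ \ \min_{h\ge h_0}\Big[\frac{\Gamma}{N(h)}+\sqrt\kappa\,h\Big]\Big\}. \tag{2}
$$

*Related works.* Later work on intermittent relaying treats private mean estimation [2] and coded recovery of updates [3]. Client unavailability without relaying is studied in [4], [5]. To our knowledge, none of these works gives a lower bound for each relaying network.

Two minimax results are closest to ours. For perfect uplinks, Woodworth, Bullins, Shamir and Srebro [6] showed that the better of accelerated minibatch SGD and single-machine accelerated SGD is optimal up to logarithms. Formula (2) reduces to this dichotomy when no link fails. Tyurin and Richtárik [7] treat networks with deterministic bounds on the delays. They aggregate along fixed spanning trees and prove a nearly matching nonconvex lower bound for zero-respecting methods; see [8] for bandwidth constraints. In our problem the useful clients form a random set that changes from step to step, and neither the clients nor the blind PS know this set.

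We use several known ideas. Acceleration under multiplicative and additive noise is studied in [9], and Lemma 3 is a variant that tracks the leading constant. Flows are a classical way to control second moments in percolation [10]. The lower bounds use dependency graphs of queries [11], oracles that reveal progress with small probability [6], [12], and the smoothed Nemirovski function [13], [14]. The algorithm of Theorem 3 borrows the longest-chain rule of [15].

### A. Main Contributions

- We give a buffered, accelerated form of ColRel and bound its error for arbitrary unbiased weights (Theorem 1). As in [1], each message is one vector in $\mathbb R^d$, the PS sees only sums, and there are no acknowledgments.
- We show that a maximum flow yields weights whose variance is within a constant factor of averaging $N(h)$ identified clients (Lemma 2). This replaces the nonconvex weight optimization of [1].
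- We prove (2) on every network (Theorem 2). Thus blindness and linear relaying cost at most logarithmic factors.
- We show that $S$ need only multiply $\log(1/\varepsilon)$, and that the leading term is exactly $\Gamma/n$ (Corollary 1).
- We characterize the optimum over all algorithms, including those that exchange models over many hops (Theorem 3).

### B. Paper Organization

Section II describes the model and the scheme. Section III bounds the error of the scheme, and Section IV chooses its weights. Section V states the minimax results and works out two examples. Section VI concludes. The longer proofs are in the appendices.

## II. System Model for Collaborative Relaying

The clients and the PS seek the minimizer $x^\star$ of a function $f:\mathbb R^d\to\mathbb R$, starting from the origin. The symbols $c,C$ and the notations $O(\cdot)$ and $\asymp$ involve only positive absolute constants.

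### A. Local Computation at Clients

A *query* by client $i$ at a point $x$ returns a stochastic gradient $g_i(x)$, generated with fresh independent randomness. Each client makes $T$ queries per round, possibly adaptively.

### B. Communication Model

We use the link model of [1]. Round $r$ has four steps.

1. The PS broadcasts reliably to all clients.
2. The clients make their queries.
3. A message from client $i$ reaches client $j$ if $\tau_{ij}(r)=1$.
4. A message from client $j$ reaches the PS if $\tau_j(r)=1$.

Here $\tau_{ij}(r)\sim\mathrm{Bernoulli}(p_{ij})$ with $p_{ii}=1$, and $\tau_j(r)\sim\mathrm{Bernoulli}(p_j)$ with $\sum_jp_j>0$. The rounds are i.i.d. Within a round, the variables $\tau_j$ and the pairs $(\tau_{ij},\tau_{ji})$, $i<j$, are mutually independent. The two members of a pair may be correlated.

The set of clients *heard* in rounds $s,\dots,r$ is
$$
\mathcal H[s,r]\triangleq\{i:\ \tau_{ij}(t)=\tau_j(t')=1\text{ for some }j\text{ and }s\le t\le t'\le r\}.
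$$
We define
$$
N(h)\triangleq\max\{k\ge0:\ \mathbb P(|\mathcal H[1,h]|\ge k)\ge\tfrac12\},\qquad h_0\triangleq\min\{h:N(h)\ge1\}.
$$

### C. Buffered Relaying of Local Updates

Fix an integer window $h\ge1$, a parameter $\delta\in(0,\frac12]$, and weights $\alpha_{ji}\ge0$. Put $b=\lceil2h/\delta\rceil$. Time is divided into epochs of $b+2h$ rounds.

> **Algorithm 1 (client $j$, epoch $t$).**
> 1. Receive $y_t$. For $b$ rounds, query at $y_t$. Let $\bar g_j$ be the mean of the $bT$ answers.
> 2. Clear the buffer. For $h$ rounds, send $\bar g_j$ to the other clients. On first receiving $\bar g_i$, including for $i=j$, add $\alpha_{ji}\bar g_i$ to the buffer.
> 3. For $h$ rounds, transmit the buffer to the PS.

### D. PS Aggregation

The PS adds everything it receives in the epoch and divides by $h$. The result is
$$
\hat g_t=\sum_iw_i\bar g_i,\qquad w_i=\frac1h\sum_j\alpha_{ji}\chi_{ij}B_j .
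$$
Here $\chi_{ij}$ indicates that client $j$ received $\bar g_i$, and has mean $q_{ij}\triangleq1-(1-p_{ij})^h$. The variable $B_j\sim\mathrm{Bin}(h,p_j)$ counts the successful uploads of client $j$. The PS never learns the $w_i$.

Given $U\ge1$ and $\eta\in(0,1]$, set
$$
\nu=(1-\delta)\mu,\quad M=\frac{2U\sqrt\kappa}{\delta^{3/2}},\quad W_0=\sqrt{\frac{\eta}{2\kappa}},\quad K_0=\Big\lceil M\log_2\frac M{W_0}\Big\rceil .
$$

> **Algorithm 2 (PS).** Set $x_0=z_0=0$. For $t=1,2,\dots$:
> 1. Set $\lambda_t=\min\{1,W_{t-1}/M\}$, $W_t=W_{t-1}+\lambda_t$ and $\gamma_t=2U\lambda_t^2/(\delta W_t^2)$.
> 2. Broadcast $y_t=(W_{t-1}x_{t-1}+2\lambda_tz_{t-1})/(W_{t-1}+2\lambda_t)$ and collect $\hat g_t$.
> 3. Set $x_t=y_t-\gamma_t\hat g_t/\nu$ and $z_t=\big(W_{t-1}z_{t-1}+\lambda_t(y_t-\hat g_t/\nu)\big)/W_t$.

## III. Unbiasedness and Expected Suboptimality Gap

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex, and $\|x^\star\|\le\rho$.

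**Assumption 2.** For all $i$ and $x$, $\mathbb E g_i(x)=\nabla f(x)$ and $\mathbb E\|g_i(x)-\nabla f(x)\|^2\le\sigma^2$.

With $\rho$ a bound on the initial distance, these follow from Assumptions 1–3 of [1]. Conversely, our hard instances satisfy those assumptions with all local losses equal to $f$.

### A. A Sufficient Condition for Unbiasedness

Write $\theta_{ij}\triangleq\alpha_{ji}q_{ij}p_j$. In place of the $n$ constraints of [1], we impose the single constraint
$$
\sum_{i,j}\theta_{ij}=1. \tag{3}
$$
Let $V$ and $U$ be any numbers such that
$$
V\ge\mathbb E\sum_iw_i^2,\qquad U\ge\mathbb E\Big(\sum_iw_i\Big)^2. \tag{4}
$$

**Lemma 1.** Under (3), (4) and Assumption 2, conditionally on the earlier epochs,
$$
\mathbb E\hat g_t=\nabla f(y_t),\qquad \mathbb E\|\hat g_t\|^2\le U\|\nabla f(y_t)\|^2+\frac{V\sigma^2}{bT}.
$$

*Proof.* By (3), $\mathbb E\sum_iw_i=1$. The errors $\bar g_i-\nabla f(y_t)$ are centered and have second moment at most $\sigma^2/(bT)$. They are independent of each other and of the $w_i$, so all cross terms vanish. ∎

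### B. Expected Suboptimality Gap

**Theorem 1 (Expected distance to optimality).** Assume (3), (4) and Assumptions 1–2. For $K>K_0$, put $r=K(b+2h)$ and $r_0=K_0(b+2h)$. After $r$ rounds, Algorithms 1–2 satisfy
$$
\mathbb E\|z_K-x^\star\|^2\le\frac{\eta\|x^\star\|^2}{(K-K_0)^2}+\Big(\frac{1+\delta}{1-\delta}\Big)^2\frac{V\sigma^2}{\mu^2T(r-r_0)} .
$$

The proof is in Appendix A. The leading term depends on the weights only through $V$. The fluctuation of the total weight, which is what $S$ measures, affects only the burn-in $r_0$.

## IV. Optimizing the Weights $\alpha_{ji}$

Pairs with $q_{ij}p_j=0$ receive weight zero and are omitted from the moment formulas below. Write $\theta_{i\cdot}=\sum_j\theta_{ij}$, $\theta_{\cdot j}=\sum_i\theta_{ij}$ and $\beta_j=B_j/(hp_j)$. Then
$$
w_i=\sum_j\theta_{ij}\frac{\chi_{ij}}{q_{ij}}\beta_j,\qquad \mathbb E\beta_j=1,\qquad s_j\triangleq\mathbb E\beta_j^2=1+\frac{1-p_j}{hp_j}.
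$$
For fixed $i$ the summands of $w_i$ are independent, so
$$
\mathbb E\sum_iw_i^2=\sum_i\theta_{i\cdot}^2+\sum_{i,j}\theta_{ij}^2\Big(\frac{s_j}{q_{ij}}-1\Big). \tag{5}
$$
Given $(\beta_j)$, the sum $\sum_iw_i$ has mean $\sum_j\theta_{\cdot j}\beta_j$. Its conditional variance is at most $2\sum_{i,j}\theta_{ij}^2\beta_j^2(1/q_{ij}-1)$, because the $\chi_{ij}$ are dependent only within reciprocal pairs. Since $s_j\ge1$,
$$
\mathbb E\Big(\sum_iw_i\Big)^2\le1+\sum_j\theta_{\cdot j}^2(s_j-1)+2\,\mathbb E\sum_iw_i^2. \tag{6}
$$

**Lemma 2.** For every network and every $h\ge h_0$, there are weights that satisfy (3) and (4) with $V=6/N(h)$ and $U=15$.

*Proof.* Let $N=N(h)$ and $q_j=\min\{1,hp_j\}$. Form a flow network with a source, a sink, and two copies $i,i'$ of each client. Its capacities are
$$
\text{source}\to i:\ 1,\qquad i\to j':\ q_{ij}q_j,\qquad j'\to\text{sink}:\ Nq_j .
$$
Consider any cut. Let $I$ index its source edges and $J$ its sink edges. Its capacity is
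$$
|I|+\sum_{i\notin I,\,j\notin J}q_{ij}q_j+N\sum_{j\in J}q_j .
$$
Let $a_{ij}$ and $a_j$ indicate that the corresponding link opens at least once in rounds $1,\dots,h$. For every realization,
$$
\min\{|\mathcal H[1,h]|,N\}\le|I|+\sum_{i\notin I,\,j\notin J}a_{ij}a_j+N\sum_{j\in J}a_j .
$$
Indeed, if some uplink in $J$ opens, the last term is at least $N$. Otherwise, every heard client outside $I$ is counted in the middle term. The left side has expectation at least $N/2$, and the right side has expectation at most the capacity of the cut.

By the max-flow min-cut theorem, there is a flow of value at least $N/2$. Let $\theta_{ij}$ be the fraction of this flow on the edge $i\to j'$. Then (3) holds, and
$$
\theta_{i\cdot}\le\frac2N,\qquad\theta_{ij}\le\frac{2q_{ij}q_j}{N},\qquad\theta_{\cdot j}\le2q_j .
$$
We also have $(s_j-1)q_j\le1$ and $s_jq_j\le2$. Hence (5) is at most $2/N+4/N$, and (6) is at most $1+2+12/N\le15$. ∎

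**Remark.** The value $N(h)$ need not be known. Solve the flow problem with each $k\in\{1,\dots,n\}$ in place of $N$, and keep the largest $k$ whose flow value is at least $k/2$. The proof shows that $k\ge N(h)$, and it gives $V=6/k$ and $U=15$.

## V. Minimax Optimality

A *general algorithm* is any randomized protocol in the model of Section II-B that ends with an output at the PS. Its messages may be arbitrarily long, and the PS receives them separately with the senders' identities. All nodes may share randomness and know all link states in advance.

A *relaying algorithm* is a general algorithm in which messages from other clients affect only a client's uplink messages. Its queries and its client-to-client messages may depend arbitrarily on its own answers and on the broadcasts. This class contains ColRel, Algorithms 1–2, and their variants with any local optimizer or any coding and storage at the relays.

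Let $R_{\rm all}(\varepsilon)$ be the least $R$ such that, in every dimension, some $R$-round general algorithm has $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon$ on all instances satisfying Assumptions 1–2. Define $R_{\rm rel}(\varepsilon)$ in the same way for relaying algorithms. Throughout, $0<\varepsilon\le\rho^2/144$, and
$$
\Lambda_1\triangleq\log(en\kappa),\qquad\Lambda_2\triangleq\log(\kappa\rho^2/\varepsilon).
$$

### A. Relaying Algorithms

For $\xi>0$, define
$$
\Psi(\xi)\triangleq\min\Big\{\Gamma+\xi\Big(h_0+\frac{\sqrt\kappa}T\Big),\ \ \min_{h\ge h_0}\Big[\frac\Gamma{N(h)}+\xi\sqrt\kappa\,h\Big]\Big\}.
$$

**Theorem 2 (Minimax rate of collaborative relaying).** On every network,
$$
c\,\Psi(1/\Lambda_1)\le R_{\rm rel}(\varepsilon)\le C\,\Psi(\Lambda_2).
$$
The upper bound is attained with one vector in $\mathbb R^d$ per message, a PS that observes only sums, and no knowledge of uplink states.

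The proof is in Appendices C and D. The logarithms do not multiply the statistical terms $\Gamma$ and $\Gamma/N(h)$.

For a direct comparison, take the hypotheses of [1]. There, $E_{\{i,j\}}\triangleq\mathbb E[\tau_{ij}\tau_{ji}]\ge p_{ij}p_{ji}$, and the weights $\alpha^\circ_{ji}\ge0$ satisfy $\sum_jp_jp_{ij}\alpha^\circ_{ji}=1$ for every $i$. The quantity in (1) is
$$
S=\sum_jp_j(1-p_j)\Big(\sum_ip_{ij}\alpha_{ji}^\circ\Big)^2+\sum_{i,j}p_jp_{ij}(1-p_{ij})(\alpha^\circ_{ji})^2+\sum_{i,j}p_ip_j(E_{\{i,j\}}-p_{ij}p_{ji})\alpha^\circ_{ij}\alpha^\circ_{ji}.
$$

**Corollary 1 (Exact leading constant).** Under these hypotheses, for every $\delta\in(0,\frac12]$,
$$
\Big(1-\frac{\pi^2\varepsilon}{\rho^2}\Big)\frac\Gamma n\le R_{\rm all}(\varepsilon)\le R_{\rm rel}(\varepsilon)\le(1+C\delta)\frac\Gamma n+\frac C{\delta^4}\Big(1+\frac Sn\Big)\sqrt\kappa\,\Lambda_2 .
$$
Algorithms 1–2 attain the upper bound. In particular, $\varepsilon R_{\rm all}(\varepsilon)$ and $\varepsilon R_{\rm rel}(\varepsilon)$ both tend to $\sigma^2/(\mu^2nT)$ as $\varepsilon\to0$.

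The proof is in Appendix B. By comparison, the first term of (1) alone requires order $(TS/n)\cdot\Gamma/n$ rounds.

### B. Examples

*No client links.* Let $p_j=p$, and $p_{ij}=0$ for $i\ne j$. Every general algorithm is then a relaying algorithm. The variable $|\mathcal H[1,h]|$ is binomial, so $h_0\asymp1+1/(np)$ and $N(h)\asymp n\min\{1,hp\}$ for $h\ge h_0$. The second entry of (2) is of order
$$
\frac\Gamma n+\kappa^{1/4}\sqrt{\frac\Gamma{np}}+\sqrt\kappa\Big(1+\frac1{np}\Big).
$$
Link failures thus create an intermediate regime in which the number of rounds grows as $\varepsilon^{-1/2}$.

*Sparse random links.* Let $p_j=1/n$, and $p_{ij}=1/n$ for $i\ne j$. Then $h_0=1$ and $N(h)\asymp\min\{n,h^2\}$. The upper estimate follows from $\mathbb E|\mathcal H[1,h]|\le h+h^2$. For the lower estimate, take $C\le h\le\sqrt n$. With probability at least $0.9$, order $h$ distinct uplinks open in the second half of the window. Each other client then independently reaches one of these relays in the first half with probability at least $ch^2/n$.

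The second entry of (2) is therefore of order $\Gamma/n+(\kappa\Gamma)^{1/3}+\sqrt\kappa$. Relaying improves the intermediate regime from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$.

### C. Unrestricted Cooperation

General algorithms can be faster than relaying algorithms. For example, perfectly interconnected clients can solve the problem among themselves and upload only the result. Their optimal rate is described by the following random growth process. Put
$$
m\triangleq\lceil\sqrt\kappa/40\rceil,\qquad\omega\triangleq\min\{1,\,2048\,m/(\Gamma T)\},
$$
with $\omega=1$ if $\Gamma=0$. *Mark* each query independently with probability $\omega$.

For queries $Q,Q'$, write $Q\prec Q'$ if $Q'$ is a later query of the same client, or if a time-respecting path of open links and broadcasts leads from $Q$ to $Q'$. Precedence of the output is defined in the same way. Let $\ell(R)$ be the largest number of marks on a chain that ends at the output after round $R$. Define
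$$
\Theta\triangleq\min\{R:\ \mathbb P(\ell(R)\ge m)\ge\tfrac12\}.
$$
This number is finite, and it can be estimated by simulating the links and marks alone.

**Theorem 3.** On every network,
$$
\Theta\le R_{\rm all}(\varepsilon)\le C\,\Theta\log^2(nT\Theta\kappa\rho^2/\varepsilon).
$$

The proof is in Appendices C and E. The algorithm behind the upper bound needs no advance knowledge of link states, but it uses long, labeled messages.

## VI. Conclusion

For homogeneous data, the median reach $N(h)$ determines the cost of intermittent connectivity for relaying algorithms. A blind linear scheme with maximum-flow weights pays this cost up to logarithms.

The logarithmic gaps in Theorems 2 and 3 remain open. Their lower bounds use high dimension and general oracles satisfying Assumption 2. We do not know whether Theorem 3 can be attained with one vector per message. As in the theorem of [1], heterogeneous data are not covered.

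## Appendix A: Proof of Theorem 1

**Lemma 3.** Let Assumption 1 hold. Suppose that, given the past, $\mathbb E\hat g_t=\nabla f(y_t)$ and $\mathbb E\|\hat g_t\|^2\le U\|\nabla f(y_t)\|^2+\varsigma^2$. Then for $K>K_0$ the recursion of Algorithm 2 satisfies
$$
\mathbb E\|z_K-x^\star\|^2\le\frac{\eta\|x^\star\|^2}{(K-K_0)^2}+\frac{(1+\delta)\varsigma^2}{\nu^2(K-K_0)} .
$$

*Proof.* The function
$$
\psi(x)=\frac{f(x)-f(x^\star)}\nu-\frac12\|x-x^\star\|^2
$$
is convex, nonnegative and $2\kappa$-smooth, and it vanishes at $x^\star$. Define
$$
\Phi_t=W_t^2\big(\|z_t-x^\star\|^2+\psi(x_t)\big).
$$
Fix $t$ and condition on the past. Abbreviate
$$
W=W_{t-1},\quad\lambda=\lambda_t,\quad e=y_t-x^\star,\quad v=\nabla f(y_t)/\nu,\quad\hat v=\hat g_t/\nu,\quad u=\nabla\psi(y_t)=v-e .
$$

Since $W_t(z_t-x^\star)=W(z_{t-1}-x^\star)+\lambda(e-\hat v)$,
$$
W_t^2\,\mathbb E\|z_t-x^\star\|^2=W^2\|z_{t-1}-x^\star\|^2-2\lambda W\langle u,z_{t-1}-x^\star\rangle+\lambda^2\mathbb E\|e-\hat v\|^2. \tag{7}
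$$
The definition of $y_t$ gives $2\lambda(z_{t-1}-y_t)=W(y_t-x_{t-1})$. By convexity of $\psi$,
$$
2\lambda W\langle u,z_{t-1}-x^\star\rangle=2\lambda W\langle u,e\rangle+W^2\langle u,y_t-x_{t-1}\rangle\ge(W_t^2-\lambda^2)\psi(y_t)-W^2\psi(x_{t-1}). \tag{8}
$$
Strong convexity of $f$ gives $\|e\|\le(1-\delta)\|v\|$, so $\langle u,v\rangle\ge\delta\|v\|^2$. By smoothness of $\psi$,
$$
\mathbb E\psi(x_t)\le\psi(y_t)-\gamma_t\delta\|v\|^2+\kappa\gamma_t^2\,\mathbb E\|\hat v\|^2. \tag{9}
$$
Finally, $\psi(y_t)\le\langle v-e,e\rangle$ implies
$$
\mathbb E\|e-\hat v\|^2+\psi(y_t)\le\mathbb E\|\hat v\|^2-\langle v,e\rangle\le\mathbb E\|\hat v\|^2. \tag{10}
$$

We have $W_t^2\gamma_t\delta=2U\lambda^2$. Also $\kappa W_t^2\gamma_t^2\le\delta\lambda^2$, because $\lambda/W_t\le1/M$. Combining (7)–(10) gives
$$
\mathbb E\Phi_t\le\Phi_{t-1}-2U\lambda^2\|v\|^2+(1+\delta)\lambda^2\Big(U\|v\|^2+\frac{\varsigma^2}{\nu^2}\Big)\le\Phi_{t-1}+(1+\delta)\lambda^2\frac{\varsigma^2}{\nu^2}.
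$$
Now $\Phi_0\le(1+\kappa)W_0^2\|x^\star\|^2\le\eta\|x^\star\|^2$ and $\sum_{t\le K}\lambda_t^2\le W_K$. Therefore
$$
\mathbb E\|z_K-x^\star\|^2\le\frac{\eta\|x^\star\|^2}{W_K^2}+\frac{(1+\delta)\varsigma^2}{\nu^2W_K}.
$$
Until it reaches $M$, the sequence $W_t$ grows by the factor $1+1/M\ge2^{1/M}$ per step. Afterwards it grows by $1$ per step. Hence $W_{K_0}\ge M$ and $W_K\ge K-K_0$. ∎

*Proof of Theorem 1.* By Lemma 1, we may apply Lemma 3 with $\varsigma^2=V\sigma^2/(bT)$. Since $2h\le\delta b$, we have $b(K-K_0)\ge(r-r_0)/(1+\delta)$. ∎

We record one consequence of Lemma 3. For $U\le15$, $\delta=\frac12$ and $\eta=\varepsilon/(4\rho^2)$, the error is at most $\varepsilon/2$ whenever
$$
K\ge C\Big(\sqrt\kappa\,\Lambda_2+\frac{\varsigma^2}{\mu^2\varepsilon}\Big). \tag{11}
$$

## Appendix B: Proof of Corollary 1

*Upper bound.* Take $\theta_{ij}=p_jp_{ij}\alpha^\circ_{ji}/n$, so that $\theta_{i\cdot}=1/n$. Bernoulli's inequality gives $1/q_{ij}\le1+(1-p_{ij})/(hp_{ij})$. Hence
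$$
\frac{s_j}{q_{ij}}-1\le\frac1h\Big(\frac1{p_jp_{ij}}-1\Big).
$$
By (5),
$$
\mathbb E\sum_iw_i^2\le\frac1n+\frac1{n^2h}\sum_{i,j}p_jp_{ij}(1-p_jp_{ij})(\alpha_{ji}^\circ)^2\le\frac1n+\frac S{n^2h}.
$$
For the last step, the displayed sum equals the diagonal part of the first sum in $S$ plus the second sum in $S$. All other terms of $S$ are nonnegative.

Likewise, $\sum_j\theta_{\cdot j}^2(s_j-1)$ equals the first sum in $S$ divided by $n^2h$. With $h=1+\lfloor S/(n\delta)\rfloor$, we may therefore take $V=(1+\delta)/n$ and, by (6), $U=5$.

In Theorem 1, set $\eta=\delta\varepsilon/\rho^2$. Choose the least $K>K_0$ that makes the second term at most $(1-\delta)\varepsilon$. Then
$$
r\le\Big(\frac{1+\delta}{1-\delta}\Big)^3\frac\Gamma n+(K_0+1)(b+2h).
$$
The claim follows from $K_0=O(\delta^{-2}\sqrt\kappa\,\Lambda_2)$ and $b+2h=O(\delta^{-2}(1+S/n))$.

*Lower bound.* We may assume $\sigma>0$. Let $d=1$ and $f(x)=\frac\mu2(x-\vartheta)^2$ with $|\vartheta|\le\rho$. A query returns $\mu(x-Y)$ with a fresh $Y\sim\mathcal N(\vartheta,\sigma^2/\mu^2)$. The output is then a randomized estimator of $\vartheta$ from $nTR$ Gaussian observations.

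The van Trees inequality [16] states that the Bayes mean squared error is at least the reciprocal of the sum of the Fisher informations of the sample and of the prior. The prior $\rho^{-1}\cos^2(\pi\vartheta/2\rho)$ on $[-\rho,\rho]$ has information $\pi^2/\rho^2$. Thus $1/\varepsilon\le nTR\mu^2/\sigma^2+\pi^2/\rho^2$, which rearranges to the claim. ∎

## Appendix C: Accurate Algorithms Need Long Chains

Call a precedence relation $\prec$, determined by the link states, *valid* for an algorithm if the following holds. Given the link states and the algorithm's random seeds, every query point and the output are functions of the answers to the queries that precede them. The relation of Section V-C is valid for every general algorithm. We define $\ell(R)$ for any valid relation as in that section.

**Lemma 4.** Suppose that $R$-round algorithms with a common valid relation achieve error $\varepsilon$ in every dimension. Then $\mathbb P(\ell(R)\ge m)\ge\frac12$.

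*Proof.* Suppose instead that $\mathbb P(\ell(R)<m)>\frac12$. Put $a=8\sqrt\varepsilon$. Our oracles use the mark $\zeta\sim\mathrm{Bernoulli}(\omega)$ of a query as their randomness. They are exact when $\omega=1$. When $\omega<1$, we have $\sigma^2=32m\mu^2a^2/\omega$.

If $m=1$, let $d=1$ and $f(x)=\frac\mu2(x-\vartheta)^2$, with $\vartheta=\pm a$ chosen uniformly. The oracle $\mu x-\mu\vartheta\zeta/\omega$ satisfies Assumption 2. On the event $\ell(R)=0$, the output does not depend on $\vartheta$. The average error therefore exceeds $a^2/2>\varepsilon$, a contradiction.

From now on $m\ge2$, so $\kappa>1600$ and $m\le\sqrt\kappa/20$.

*The function.* Let $u_1,\dots,u_{2m}\in\mathbb R^d$ be a uniformly random orthonormal system. Put
$$
\Delta=\frac a{8(2m)^{3/2}},\qquad G=\mu a\sqrt{2m}.
$$
For $0\le k\le2m$, define
$$
\varphi_k(x)=\max\Big\{2\|x\|-3a,\ \max_{1\le l\le k}\big(\langle u_l,x\rangle-l\Delta\big)\Big\},\qquad F_k(x)=\min_y\Big\{\varphi_k(y)+\frac4\Delta\|x-y\|^2\Big\},
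$$
and set $\varphi_{2m+1}=\varphi_{2m}$ and $F_{2m+1}=F_{2m}$.

Each $\varphi_k$ is convex and $2$-Lipschitz. Its Moreau envelope $F_k$ is therefore convex, $2$-Lipschitz and $(8/\Delta)$-smooth, with $\varphi_k-\Delta/4\le F_k\le\varphi_k$. The minimizing $y$ lies within $\Delta/4$ of $x$, so $\nabla F_k(x)$ depends only on the restriction of $\varphi_k$ to that ball. Let
$$
f(x)=\frac\mu2\|x\|^2+GF_{2m}(x).
$$
This function is $\mu$-strongly convex, and its smoothness constant is at most $\mu(1+256m^2)\le L$.

*The minimizer.* At $\bar x=-a(2m)^{-1/2}\sum_lu_l$ we have $\varphi_{2m}(\bar x)\le-a/\sqrt{2m}$, so $f(\bar x)\le-\mu a^2/2$. It follows that
$$
\varphi_{2m}(x^\star)\le-\frac a{2\sqrt{2m}}+\frac\Delta4<0 .
$$
The norm term of $\varphi_{2m}$ gives $\|x^\star\|\le3a/2\le\rho$. The linear terms give
$$
\langle u_l,x^\star\rangle\le-\frac a{4\sqrt{2m}}-\frac\Delta4\qquad(1\le l\le2m). \tag{12}
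$$

*The oracle.* We use two properties of the envelopes.

(i) If $|\langle u_l,x\rangle|\le\Delta/4$ for all $l>k$, then $\nabla F_{k+1}(x)=\nabla F_{2m}(x)$. Indeed, within distance $\Delta/4$ of $x$ these inner products are at most $\Delta/2$ in absolute value, so linear term $k+1$ dominates all later ones.

(ii) If $\|x\|>4a$, then $\nabla F_k(x)=\nabla F_0(x)$ for all $k$. Indeed, the norm term dominates at every $y$ with $\|y\|\ge3a$.

For $0\le s\le2m$, let $k_s(x)$ be the largest $l\le s$ with $|\langle u_l,x\rangle|>\Delta/4$, or $0$ if there is none. Define
$$
g^{(s)}(x,\zeta)=\mu x+G\nabla F_k(x)+\frac{G\zeta}\omega\big(\nabla F_{k+1}(x)-\nabla F_k(x)\big),\qquad k=k_s(x).
$$
The true oracle is $g^{(2m)}$. It is unbiased by (i), and its variance is at most $16G^2(1-\omega)/\omega\le\sigma^2$. The map $g^{(s)}(\cdot,\zeta)$ depends only on the $u_l$ with $l\le s+\zeta$.

*A truncated run.* Fix the links, marks and seeds. The *level* of a query, or of the output, is the largest number of marks on a chain of queries preceding it, capped at $2m$. In the truncated run, a query of level $s$ is answered by $g^{(s)}$.

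By validity and induction, a point $x$ of level $s$ in this run is a function of $u_1,\dots,u_s$ alone. Given these vectors, each later $u_l$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality,
$$
\mathbb P\big(\|x\|\le4a,\ |\langle u_l,x\rangle|>\Delta/4\big)\le\frac{256a^2}{\Delta^2(d-2m)}\qquad(l>s).
$$
There are at most $2m(nTR+1)$ such events. With probability tending to $1$ as $d\to\infty$, none occurs. In that case $g^{(s)}$ and $g^{(2m)}$ agree at every query of level $s$, using (ii) when $\|x\|>4a$. The truncated run then equals the true run.

If also $\ell(R)<m$, the output $\hat x$ either has norm above $4a$, or satisfies $|\langle u_l,\hat x\rangle|\le\Delta/4$ for all $l>m$. Using $\|x^\star\|\le3a/2$ in the first case and (12) in the second, we get $\|\hat x-x^\star\|^2\ge a^2/32=2\varepsilon$.

For large $d$ this happens with probability above $\frac12$. Some fixed system $(u_l)$ therefore gives error above $\varepsilon$, a contradiction. ∎

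## Appendix D: Proof of Theorem 2

### A. Upper Bound

For the second entry of $\Psi$, use the weights of Lemma 2 and $\delta=\frac12$. An epoch lasts $6h$ rounds, and $\varsigma^2=6\sigma^2/(4hTN(h))$. By (11), $O(\sqrt\kappa\,h\Lambda_2+\Gamma/N(h))$ rounds suffice.

For the first entry, each client runs the recursion of Algorithm 2 by itself, with one query per step and $U=1$. By (11), after $O(1+\sqrt\kappa\Lambda_2/T+\Gamma)$ rounds client $i$ holds a point $z^i$ with $\mathbb E\|z^i-x^\star\|^2\le\varepsilon/2$.

It remains to pass these points to the blind PS. Let $\bar p=\sum_ip_i$ and $\gamma=1/(1+\bar p)$. Starting from $x=0$, the PS broadcasts $x$ in each round and updates
$$
x^+=x+\gamma\sum_i\tau_i(z^i-x).
$$
Condition on $x$ and the $z^i$. Independence and the Cauchy–Schwarz inequality give
$$
\mathbb E\|x^+-x\|^2\le\gamma^2(1+\bar p)\sum_ip_i\|z^i-x\|^2=\gamma\sum_ip_i\|z^i-x\|^2 .
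$$
Expanding the square, we obtain
$$
\mathbb E\|x^+-x^\star\|^2\le(1-\gamma\bar p)\|x-x^\star\|^2+\gamma\sum_ip_i\|z^i-x^\star\|^2 .
$$
A union bound gives $h_0\bar p\ge\frac12$, so $1/(\gamma\bar p)\le3h_0$. The error is thus at most $\varepsilon$ after $O(h_0\Lambda_2)$ further rounds.

### B. Lower Bound

For a relaying algorithm, the following relation is valid. A query of client $i$ in round $t$ precedes:

- the later queries of client $i$;
- all queries after round $r$, whenever $i\in\mathcal H[t,r]$;
- the output, whenever $i\in\mathcal H[t,R]$.

Indeed, by induction on $r$, the state of the PS after round $r$ depends on an answer obtained by client $i$ in round $t$ only if $i\in\mathcal H[t,r]$.

Let $R=R_{\rm rel}(\varepsilon)$. Lemma 4 gives $\mathbb P(\ell(R)\ge m)\ge\frac12$ for this relation. In particular, $R\ge h_0$.

If $\omega TR>m/8$, then $R\ge c\max\{\Gamma,\sqrt\kappa/T\}$. Together with $R\ge h_0$, this bounds $R$ below by a constant times the first entry of $\Psi(1/\Lambda_1)$. We may therefore assume
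$$
\omega TR\le m/8. \tag{13}
$$

*Progress of one client.* Let $\mathcal E$ be the event that, for every $k$, any $k$ consecutive queries of one client contain at most $2\omega k+\Lambda_1$ marks. A violating block may be taken to start with a mark. We have
$$
\mathbb E\,e^{\zeta-2\omega}\le1. \tag{14}
$$
By the maximal inequality for nonnegative supermartingales, a given query starts such a block with probability at most $\omega e^{1-\Lambda_1}$. Hence $\mathbb P(\mathcal E^c)\le nTR\,\omega/(n\kappa)\le\frac18$, by (13) and $m\le\kappa$.

*Runs.* Split a chain ending at the output into maximal runs of queries by one client. A run by client $i$ from round $s$ to round $t$ is assigned the interval $[s,r]$, where $r$ is the least round with $i\in\mathcal H[t,r]$. These intervals are disjoint and lie in $[1,R]$. On $\mathcal E$, any $k$ runs of a chain therefore carry at most
$$
2\omega TR+k\Lambda_1\le m/4+k\Lambda_1 \tag{15}
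$$
marks. There are at most $R$ runs, and the event $\{\ell(R)\ge m\}\cap\mathcal E$ has positive probability. Thus
$$
\Lambda_1R\ge3m/4. \tag{16}
$$

*Stages.* Set $h=\lceil64\Lambda_1R/m\rceil$. Partition all rounds, including those after $R$, into consecutive stages. A stage starting at round $s$ ends at the first $r$ with $|\mathcal H[s,r]|>N(h)$, or after $h$ rounds if that comes sooner.

The stage lengths are i.i.d. Their mean $\bar h$ is at least $h/2$, because $\mathbb P(|\mathcal H[1,h]|\le N(h))>\frac12$. Let $Y$ be the number of stages that end by round $R$. Stage $Y+1$ ends no later than a stage started afresh at round $R+1$ would. Wald's identity gives $(\mathbb EY+1)\bar h\le R+\bar h$, so
$$
\mathbb EY\le\frac{2R}h\le\frac m{32\Lambda_1}.
$$

Call a query in a stage $[s,r]$ *fast* if its client belongs to $\mathcal H[s,r-1]$. Each round contains at most $TN(h)$ fast queries, and fastness depends only on the links. The number $X$ of marked fast queries up to round $R$ thus satisfies $\mathbb EX\le\omega TRN(h)$.

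If the interval of a run contains no last round of a stage, then all its queries are fast. A chain has at most $Y$ other runs, since the intervals are disjoint. By (15), on $\mathcal E$,
$$
\ell(R)\le X+m/4+\Lambda_1Y .
$$

Suppose that $\omega TRN(h)\le m/32$. Then each of the events $\{X\ge m/4\}$, $\{\Lambda_1Y\ge m/4\}$ and $\mathcal E^c$ has probability at most $\frac18$. This gives $\mathbb P(\ell(R)\ge m)\le\frac38$, a contradiction.

Hence $\omega TRN(h)>m/32$. It follows that $h\ge h_0$ and $R\ge c\,\Gamma/N(h)$. By (16), $h\le66\Lambda_1R/m$, so also $R\ge c\sqrt\kappa\,h/\Lambda_1$. These two bounds give the second entry of $\Psi(1/\Lambda_1)$ up to a constant. ∎

## Appendix E: Proof of Theorem 3

The lower bound is Lemma 4. For the upper bound, let
$$
\Lambda=\lceil C_0\log(nT\Theta\kappa\rho^2/\varepsilon)\rceil,
$$
where $C_0$ is a large absolute constant. Put $\varsigma^2=4\omega\sigma^2/\Lambda$. Since $\omega\Gamma T\le2048m$, there is an integer $K$ satisfying (11) with $m\le K=O(m\Lambda_2)$. Set $s=\lceil K\Lambda/m\rceil$ and $R=8s\Theta$. Then $s\ge\Lambda$ and $R=O(\Theta\Lambda^2)$.

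*The algorithm.* Every message contains the sender's whole history. Each client marks its queries with independent coins of bias $\omega$.

We add a *root* of height $0$ that counts as marked and precedes all queries. The *parent* of a query is the highest marked query preceding it, with ties broken by a fixed order of labels. A marked query has height one more than its parent. Thus its height is the largest number of marks on a chain ending at it, not counting the root.

Marked queries whose height is divisible by $\Lambda$ are *checkpoints*. The *anchor* of a query is its nearest strict ancestor that is a checkpoint. Each checkpoint carries a state of Algorithm 2, run with $U=1$ and the parameters of (11). The root carries the initial state.

- Each query is evaluated at the next point $y$ prescribed by the state of its anchor.
- Suppose a query $Q$ with anchor $A$ becomes a checkpoint. Its client averages the answers to all queries $Q'\preceq Q$ with anchor $A$. It uses this average for one step from the state of $A$, and attaches the new state to $Q$.
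- After round $R$, the PS takes the first checkpoint of height $K\Lambda$ that it knows, in label order. It outputs the projection of that checkpoint's $z_K$ onto the ball of radius $\rho$. If it knows no such checkpoint, it outputs $0$.

*The batches are large.* Condition on the links and fix a pair $(A,Q)$. Reveal the marks in an order consistent with $\prec$. Whether $Q'\preceq Q$ has anchor $A$ is determined before the mark of $Q'$ is revealed. Let $D$ be the number of such queries and $D'$ the number of them that are marked. By (14), $\mathbb Ee^{D'-2\omega D}\le1$, so
$$
\mathbb P\big(D'\ge\Lambda,\ D<\Lambda/(4\omega)\big)\le e^{-\Lambda/2}.
$$
If $Q$ is a checkpoint with anchor $A$, then $D'\ge\Lambda$. Indeed, the $\Lambda$ marked queries after $A$ on its ancestral line, including $Q$, all have anchor $A$. So, except with probability $(nTR+1)^2e^{-\Lambda/2}$, every step averages at least $\Lambda/(4\omega)$ answers.

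*The chain is long.* Divide time into $8s$ blocks of $\Theta$ rounds. Independently and with probability at least $\frac12$, each block contains a chain with $m$ marks that reaches the PS within the block. Broadcasts join these chains. Fewer than $s$ blocks succeed with probability at most $2^s(3/4)^{8s}\le e^{-\Lambda}$. Otherwise the PS knows a marked query of height at least $K\Lambda$, and hence a checkpoint of height exactly $K\Lambda$.

*The error.* Condition on the links and marks, and suppose that both good events occur. The ancestral line of the chosen checkpoint and all its batches are then fixed, independently of the oracle noise. The batches are disjoint, and each is evaluated at the point prescribed by the preceding checkpoint. Each step therefore uses a conditionally unbiased gradient of variance at most $\varsigma^2$. By (11) the error is at most $\varepsilon/2$, and projection does not increase it.

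On the complementary event the squared error is at most $4\rho^2$. Since $R=O(\Theta\Lambda^2)$, a large enough $C_0$ gives
$$
(nTR+1)^2e^{-\Lambda/2}+e^{-\Lambda}\le\frac\varepsilon{8\rho^2}.
$$
The total error is at most $\varepsilon$. ∎
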